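# Optimal Spectral Clustering with Links and Discrete Attributes in Weak-Signal Blockmodels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral clustering of relational data needs a similarity metric that combines links with attributes. We ask which metric is best, in blockmodels with finitely many attribute values, average degree much larger than $\log n$, and constant signal-to-noise ratio. For any fixed number of clusters, one matrix equation bounds from below the mean squared error of the leading normalized eigenvectors of *every* metric built from a pair's link and attribute values. The bound holds even if the metric is chosen with hindsight and the eigenvectors are passed through bounded linear graph filters. For informative attributes and eigenvectors separated from the noise, the same equation bounds misclassification. For two equally likely assortative clusters with noisy informative attributes, we give an explicit sparse metric whose normalized-cut eigenvector attains both bounds. Its parameters can be estimated without labels, and its normalized link weights are the only optimal ones up to scale and sign. For any number of clusters with informative attributes, a linear filter approaches the squared-error bound.

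**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**Keywords:** Spectral Clustering, Attributed Graphs, Similarity Metrics, Random Matrices

## 1. INTRODUCTION

The normalized cut (NCut) algorithm [19] sees its data only through a similarity matrix. When objects have both links and attributes, someone must decide how the two enter that matrix. Metrics can be learned from labeled examples [2], but in clustering such examples are usually missing.

Neville, Adler and Jensen [16] compared six metrics. Their best performer, *LinkAsFilter*, weights each existing link by the attribute similarity of its endpoints. They asked what makes a metric succeed, how to bound performance when the eigenvector is noisy, and how to tune a metric without labels.

We study these questions for all metrics at once. We use blockmodels with discrete attributes and degree much larger than $\log n$. The link signal is scaled so that the error stays constant as $n$ grows, which keeps the differences between metrics visible in the limit.

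We first prove a lower bound on the squared error of spectral methods, for any number of clusters and any pattern of links among them. We then attain it for the balanced bipartition problem simulated in [16]. The optimal metric is a link filter, as those simulations suggested, but of a different kind. To leading order it ignores whether the attributes of two linked objects *agree*. It weights the link by how *uncertain* the attributes leave its endpoints, and agreement enters through a small correction. These leading weights are forced. It follows that in the synthetic model of [16], at our scaling, neither *LinkAsFilter* nor any weighted sum of links and attribute matches is optimal.

## 2. SPECTRAL CLUSTERING

Let $A$ be the adjacency matrix of a simple graph on $n$ objects. Object $i$ has an attribute vector $x_i$ in a finite set $\mathcal X$. A *hybrid metric* is any similarity of the form

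$$S(i,j)=\begin{cases}F_1(x_i,x_j)&\text{if }A_{ij}=1,\\ F_0(x_i,x_j)&\text{if }A_{ij}=0,\end{cases}$$

where $F_0,F_1$ are symmetric and nonnegative. They may depend on $n$ in any way.

Write $\mathrm{match}(x,x')$ for the fraction of attributes on which $x$ and $x'$ agree. Five of the metrics in [16] are weighted sums $\alpha\,\mathrm{match}(x_i,x_j)+(1-\alpha)A_{ij}$. The sixth, *LinkAsFilter*, is $A_{ij}\,\mathrm{match}(x_i,x_j)$.

Let $W=[S(i,j)]$, and let $D$ be the diagonal matrix of its row sums. NCut solves $W\mathbf y=\mu D\mathbf y$ and thresholds the eigenvector of the second largest $\mu$. Equivalently, $u=D^{1/2}\mathbf y$ is an eigenvector of $D^{-1/2}WD^{-1/2}$.

On $\mathbb R^n$ we use the inner product $\langle u,u'\rangle=\frac1n\sum_iu_iu_i'$. A function $\varphi$ of the attributes also denotes the vector $(\varphi(x_i))$ and the corresponding diagonal matrix. The matrix $J$ is all ones.

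## 3. ALGORITHM ANALYSIS

Each object has a *type* $\omega_i=(c_i,x_i)$, where $c_i$ is one of $k$ clusters. Types are drawn independently from a fixed distribution, with $\pi_x=P(x_i=x)>0$. Given the types, links are independent, with

$$P(A_{ij}=1)=p+\frac{\nu}{n}\,\xi(c_i)^T\Lambda\,\xi(c_j),\qquad \nu=\sqrt{np(1-p)}.\tag{1}$$

Here $p=p_n\le\frac12$ and $np/\log n\to\infty$. The fixed code $\xi(c)\in\mathbb R^\ell$ satisfies $E[\xi\xi^T]=I$, and $\Lambda$ is a fixed symmetric matrix. Taking $\ell=k$ and $\xi(c)=\mathbf e_c/\sqrt{P(c)}$ gives every symmetric link pattern, so the model covers roles as well as communities. Put

$$Y=(A-pJ)/\nu,\qquad Z=(A-E[A\mid\text{types}])/\nu .$$

Let $m(x)=E[\xi\mid x]$ and $V(x)=\mathrm{Cov}(\xi\mid x)$. We call the attributes *informative* if $E[mm^T]$ is nonsingular. For the code above, this means that the clusters have linearly independent attribute distributions.

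For a positive semidefinite $\Gamma$, set $G_\Gamma(x)=V(x)(I+\Gamma V(x))^{-1}$, and consider

$$\Gamma=\Lambda\,(I-E[G_\Gamma])\,\Lambda.\tag{2}$$

The right side is increasing in $\Gamma$ and lies between $0$ and $\Lambda^2$. Iterating from $0$ and from $\Lambda^2$ therefore gives a least and a greatest solution. From now on $\Gamma$ is the greatest solution, $G=G_\Gamma$, and $\bar G=E[G]$. We also define

$$z=\Gamma\xi+\Gamma^{1/2}g,$$

where $g$ is an independent standard Gaussian vector.

The *normalized link weights* of a metric are

$$K(x,x')=\frac{\nu\,(F_1-F_0)(x,x')}{\sqrt{\delta(x)\delta(x')}},\qquad \delta(x)=n\sum_{x'}\pi_{x'}\big[(1-p)F_0+pF_1\big](x,x').$$

We assume that the typical row sums $\delta(x)$ are positive. Let $\kappa=\max|K|$, and let $K\circ Z$ have entries $K(x_i,x_j)Z_{ij}$.

Fix a constant $C$. A unit eigenvector $u$ of $D^{-1/2}WD^{-1/2}$ is *admissible* if $\mu\ne0$ and $|\mu|\ge\kappa/C$. It is *separated* if in addition $|\mu|\ge(1+1/C)\|K\circ Z\|$. When the metric uses the links ($\kappa>0$) and $C$ is large enough, any fixed number of leading eigenvectors are admissible (Section A.3).

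A *linear method of size $C$* outputs

$$e=P_0\mathbf 1+\sum_{1\le j\le C}P_ju_j .$$

The $u_j$ are admissible eigenvectors of possibly different hybrid metrics. Each $P_j$ is a sum of at most $C$ products $\varphi_0Y\varphi_1\cdots Y\varphi_t$, where $t\le C$ and the $\varphi$'s are functions of the attributes bounded by $C$. All these choices may be made after seeing the data and the true clusters. Up to scale and an $o(1)$ error, the class contains $\mathbf y$ and $D\mathbf y$ whenever $\max\delta/\min\delta$ is bounded. This holds for every metric in [16].

**Theorem 1 (lower bound).** *Fix $C$. In model (1), the following hold with probability tending to one, uniformly over linear methods of size $C$.*

*(a) For each fixed $\tau\in\mathbb R^\ell$,* $\;\|\tau^T\xi-e\|^2\ge\tau^T\bar G\tau-o(1)$.

*(b) Suppose the attributes are informative and all eigenvectors used are separated. Let $e_i$ collect the $i$th entries of at most $C$ outputs. Then the empirical distribution of $(c_i,x_i,e_i)$ is within $o(1)$, in the Prokhorov metric, of a law of the form*

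$$\big(c,\;x,\;\varphi(x)+\psi(x)z+\zeta\big),$$

*where, given $x$, the vector $\zeta$ is centered Gaussian and independent of $(c,g)$.*

Part (b) says that the outputs are a degraded copy of $(x,z)$. Consider any rule that labels $i$ from $(x_i,e_i)$, with label probabilities that are $C$-Lipschitz in $e_i$. Up to $o(1)$, it errs at least as often as the Bayes rule based on $(x,z)$. The same holds for a threshold rule, unless a nonvanishing fraction of the entries accumulate at the threshold.

The *balanced model* has two equally likely clusters, $\xi=\sigma=\pm1$ and $\Lambda=\lambda>0$. We require that $m$ is not identically zero and that $v(x)=1-m(x)^2>0$ for every $x$. Equation (2) becomes

$$\gamma=\lambda^2\Big(1-E\frac{v}{1+\gamma v}\Big).$$

Define

$$w=\frac{v}{1+\lambda^2v},\qquad b=\frac mv,\qquad \chi=E\frac{m^2}{v},\qquad \eta=\frac{\nu}{np\lambda\chi},$$

and

$$\boxed{\,S^*(i,j)=A_{ij}\,w(x_i)\,w(x_j)\,\big[1+\eta\,b(x_i)\,b(x_j)\big].}\tag{3}$$

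Since $\eta\to0$, this metric is nonnegative for large $n$.

**Theorem 2 (optimal metric).** *In the balanced model, let $\mathbf y$ be the NCut eigenvector of $S^*$. Let $e$ be $D\mathbf y$, scaled so that $\|e\|^2=\gamma/\lambda^2$ and $\langle e,m\rangle\ge0$. For large $C$, the eigenvector is separated with probability tending to one. In probability,*

$$\|\sigma-e\|^2\to\bar G=1-\gamma/\lambda^2 .$$

*Label $i$ positive when $e_i$ exceeds $(m-v\operatorname{artanh}m)/(1+\gamma v)$, evaluated at $x_i$. The misclassified fraction then converges in probability to the Bayes error for $(x,z)$, namely*

$$E\,\Phi\Big(-\sqrt\gamma-\frac{\sigma\operatorname{artanh}m(x)}{\sqrt\gamma}\Big),$$

*where $\Phi$ is the standard normal distribution function.*

**Theorem 3 (uniqueness).** *In the balanced model, for all $C$ and $\varepsilon>0$ there is $\varepsilon'>0$ for which the following holds with probability tending to one. Suppose an admissible eigenvector $u$ of a hybrid metric satisfies $\|\sigma-\varphi-\psi u\|^2\le\bar G+\varepsilon'$, for some functions $\varphi,\psi$ of the attributes bounded by $C$. Then $\kappa>0$, and for all $x,x'$,*

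$$\left|\frac{|K(x,x')|}{\kappa}-\frac{\sqrt{w(x)w(x')}}{\max w}\right|\le\varepsilon .$$

**Theorem 4 (any number of clusters).** *In model (1) with informative attributes, (2) has a unique positive semidefinite solution. Let $\Gamma_t$ be the iterates of (2) from $\Gamma_0=0$, with $G_t=G_{\Gamma_t}$ and $\bar G_t=E[G_t]$. Put $e^{-1}=0$, $e^0_i=m(x_i)$ and*

$$e^{t+1}_i=m(x_i)+G_{t+1}(x_i)\Big[\Lambda\sum_jY_{ij}e^t_j-\Lambda\bar G_t\Lambda e_i^{t-1}-\Gamma_{t+1}m(x_i)\Big].$$

*Then $\|\tau^T\xi-\tau^Te^t\|^2\to\tau^T\bar G_t\tau$ in probability for each fixed $t$ and $\tau$, and $\bar G_t\to\bar G$. So the bound in Theorem 1(a) cannot be improved.*

The proofs are in Appendix A, and the idea is as follows. We split the cluster code as $\xi=f+r$, where $f$ is the best linear estimate. We then show that links and attributes act on the residual $r$ exactly as they act on a vector in a graph with *no clusters*. In such a graph, no reweighting of the links has an atom in its limiting spectrum, except at zero. Hence no admissible eigenvector can correlate with $r$. This argument needs no eigengap and no description of the eigenvector, which is why it covers all metrics at once.

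## 4. SYNTHETIC DATA ANALYSIS

### 4.1 Metric Performance

The synthetic data of [16] have two equally likely clusters and five conditionally independent binary attributes. Each attribute agrees with the cluster with probability $P_+$. For $\frac12<P_+<1$ this is the balanced model, with

$$\lambda^2=\frac{n(p_{in}-p_{out})^2}{4p(1-p)} .$$

Here $w$ is not constant, because an object whose attributes split 3–2 is less certain than one whose attributes are unanimous. By symmetry, $\delta$ is constant for all the metrics of [16]. A weighted sum therefore has constant $K$. *LinkAsFilter* has $K=0$ on complementary attribute vectors. By Theorem 3, both miss the optimum by a fixed amount, even after a bounded attribute-dependent affine correction. The gap is uniform in $\alpha$, so no search over $\alpha$ can close it.

For illustration, take $P_+=0.7$ and $\lambda^2=8/9$, the value given by $n=200$, $p_{in}=0.12$ and $p_{out}=0.08$. Our limiting formulas give $w\approx0.48$, $0.22$ and $0.05$ for splits of 3–2, 4–1 and 5–0. The optimal squared error is about $0.35$, against $0.49$ from the attributes alone.

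### 4.2 Setting the Parameters

In the balanced model, (3) can be computed without labels. We use the identity

$$\hat Y\varphi=a^\dagger\varphi+\lambda E[m\varphi]\,\sigma\tag{4}$$

from Section A.1, valid for functions $\varphi$ of the attributes. The first term has norm $\|\varphi\|$ and is orthogonal to all functions of the type.

First replace $p$ by $n^{-2}\sum_{ij}A_{ij}=p+(\nu/n)\langle\mathbf 1,Y\mathbf 1\rangle$. Since $E[m]=0$, this changes $Y$ by $o(1)$ in norm. Next, (4) gives

$$M(x,x')=\frac{\langle 1_x,Y1_{x'}\rangle}{\langle1_x,\mathbf 1\rangle\langle1_{x'},\mathbf 1\rangle}\to\lambda\,m(x)m(x').$$

Choose $x^*$ to maximize $M(x,x)$, and let $\varphi=M(\cdot,x^*)/\sqrt{M(x^*,x^*)}$. Then $\varphi=\pm\sqrt\lambda\,m+o(1)$. Applying (4) again,

$$\frac{\|Y\varphi\|^2-\|\varphi\|^2}{\langle\varphi,Y\varphi\rangle}\to\lambda .$$

This estimates $\lambda$ and $\pm m$ in time linear in the size of the graph. The proof of Theorem 2 is unaffected by $o(1)$ errors in these parameters. The theorem therefore holds for the estimated metric, up to exchanging the cluster names.

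## 5. DISCUSSION

Earlier theory for spectral methods with attributes mostly concerns error bounds for a given matrix [4], or the strong-signal regime of exact recovery [1, 9]. At constant signal strength, spectral methods are known to reach the *detection threshold* in contextual and two-view models [3, 6, 7]. With a fixed informative attribute, detection is trivial and the question is accuracy. Duranthon and Zdeborová [8] use the replica method to predict the accuracy of particular linear graph networks with high-dimensional attributes. We know of no earlier result that determines the best accuracy over all hybrid metrics, or identifies the metrics that attain it.

The closest constructions are those of Pak, Ko and Krzakala [17] and Mergny, Ko and Krzakala [14]. They linearize message passing to obtain a reweighted matrix with the optimal threshold under block-structured noise. Luo, Alghamdi and Lu [12] optimize eigenvector accuracy over a class of preprocessings in phase retrieval.

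Several of our ingredients are borrowed.

- Equation (2) is the state evolution of approximate message passing [11] for a Gaussian prior with the same conditional means and covariances. The recursion in Theorem 4 is the corresponding algorithm.
- The matrix $H$ in Section A.5 is a large-degree Bethe Hessian [18] with an attribute-dependent diagonal.
- The sufficiency step in Theorem 1(b) follows the lower bounds for first-order methods in [5, 15]. Those concern a bounded number of iterations and give the nonlinear optimum.
- The limiting space is Voiculescu's Fock space [20].

The new steps are the intertwining operator of Lemma 2, which yields the bound for exact eigenvectors, and the metric (3) with its uniqueness.

Our results have limits. The lower bound concerns linear methods. Nonlinear message passing replaces $G$ in (2) by the smaller Bayes error [11], and information-theoretic limits with covariates are studied in [13]. Recursive repartitioning is also nonlinear and is not covered. For eigenvectors that are not separated, we bound squared error but not misclassification. Theorem 2 rounds with an explicit attribute-dependent threshold in place of the NCut sweep.

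## 6. CONCLUSIONS AND FUTURE WORK

In weak-signal blockmodels with discrete attributes and degree much larger than $\log n$, equation (2) limits the squared error of every hybrid metric. For a balanced bipartition, one sparse metric reaches that limit, and its link weights are essentially unique. It remains to determine when the eigenvectors of a single metric suffice for unequal or more numerous clusters. The case of bounded degree is also open.

## APPENDIX

## A. PROOFS OF THEOREMS

### A.1 The Limiting Space

Let $\Omega$ be the set of types, and let $\mathcal H=\bigoplus_{t\ge0}L^2(\Omega^{t+1})$ with product measures. An element at *level* $t$ is a function of $(\omega_0,\dots,\omega_t)$. A function $\varphi$ on $\Omega$ is an element at level 0, and it also acts on $\mathcal H$ as multiplication by $\varphi(\omega_0)$.

Define $(a^\dagger h)(\omega_0,\dots,\omega_{t+1})=h(\omega_1,\dots,\omega_{t+1})$. Its adjoint $a$ annihilates level 0 and averages over $\omega_0$ at higher levels. Thus $a\varphi a^\dagger=E[\varphi]\,I$. Put

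$$\hat Z=a+a^\dagger,\qquad \hat Yh=\hat Zh+\langle h,\xi^T\rangle\Lambda\xi .$$

Operators act entrywise on columns of elements, and $\langle h,h'^T\rangle$ is the matrix of inner products. Every $h$ has a unique decomposition

$$h=h^0+\sum_\omega1_\omega a^\dagger h_\omega,$$

where $h^0$ is at level 0.

A *word vector* is $\varphi_0Z\varphi_1\cdots Z\varphi_t\mathbf 1\in\mathbb R^n$, with the $\varphi$'s functions on $\Omega$. Its *counterpart* in $\mathcal H$ has $\hat Z$ in place of $Z$. Since $a^\dagger h=\hat Zh-ah$, induction shows that counterparts span all elements with finitely many levels.

**Lemma 1.** *Fix a finite column of word vectors, with counterpart $h$. The joint empirical moments of the types and the entries converge in probability to those of $(\omega,X)$. Here, given $\omega$, $X$ is Gaussian with mean $h^0(\omega)$ and covariance $\langle h_\omega,h_\omega^T\rangle$. In particular, inner products converge to those in $\mathcal H$.*

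PROOF. Condition on the types. The entries of $Z$ above the diagonal are independent and centered. They satisfy $EZ_{ij}^2=(1+o(1))/n$ and $E|Z_{ij}|^s=O(\nu^{2-s}/n)$ for $s\ge2$.

An empirical moment is $1/n$ times a sum over tuples of walks from a common root. Group the tuples by shape. Suppose their union has $N_v$ vertices and $N_e$ edges, and the walks take $N_s$ steps in total. The shape contributes nothing unless every edge is traversed at least twice, and it then contributes $O(n^{N_v-1-N_e}\nu^{2N_e-N_s})$. Since $\nu\to\infty$, only trees with every edge traversed exactly twice survive. In the variance, two tuples must share an edge, and the same count gives $O(1/n)$.

In a surviving tree, each walk traverses the path from the root to its endpoint once, and its other edges twice. If this path is nonempty, exactly one other walk traverses its last edge, and hence the whole path. That walk has the same endpoint, since otherwise a third walk would have to use the first edge. So the walks split into closed walks and pairs, and different groups meet only at the root. Given the root's type, the sum therefore factors as in Wick's formula.

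To identify the factors, expand a word in $a+a^\dagger$, reading the walk backward from its endpoint. Each $a^\dagger$ steps to a new vertex. Each $a$ retraces the last unretraced step and averages the type of the vertex it leaves. Level $t$ of the counterpart thus sums the walks that end at distance $t$ from the root, as a function of the types on the path. Closed walks give $h^0(\omega)$, and pairs give $\langle h_\omega,h_\omega^T\rangle$. □

We use one result from the literature [10, Section 4]. Let $X$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $\beta$. For $0<\varepsilon<1$ and $t\ge 0$,

$$P\Big(\|X\|\ge(2+\varepsilon)\max_i\big(\textstyle\sum_jEX_{ij}^2\big)^{1/2}+t\Big)\le n\,e^{-c_\varepsilon t^2/\beta^2}.$$

Together with Chernoff's bound and the law of large numbers, it gives the following estimates in probability.

1. For $U\subseteq\mathcal X$, we have $\|1_UZ1_U\|\le2\sqrt{P(x\in U)}+o(1)$.
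2. Uniformly in $i$ and $x$, object $i$ has $(1+o(1))np\pi_x$ neighbors and $(1+o(1))n(1-p)\pi_x$ non-neighbors with attribute $x$. Hence $D_{ii}=(1+o(1))\delta(x_i)$, uniformly over metrics.
3. $\frac1n\sum_{x_i=x,\,x_j=x'}Y_{ij}^2\to\pi_x\pi_{x'}$.

Directly from (1), we also have $Yu=Zu+\langle u,\xi^T\rangle\Lambda\xi+o(\|u\|)$.

These estimates, and Lemma 1 for words in indicator functions, are countably many limits in probability. By a diagonal argument, there are events of probability tending to one such that all the limits hold along every sequence of outcomes drawn from them. We work along such a sequence, so the rest of the argument is deterministic. To prove a uniform statement, it suffices to show that every sequence of methods has a subsequence that satisfies it.

A bounded sequence $u_n\in\mathbb R^n$ converges *weakly* to $h\in\mathcal H$ if its inner product with each word vector tends to the inner product of $h$ with the counterpart. It converges *strongly* if also $\|u_n\|\to\|h\|$. Equivalently, $u_n$ is approximated in norm by the combinations of word vectors whose counterparts approximate $h$. We use the following standard consequences.

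- Every bounded sequence has a weakly convergent subsequence, and then $\liminf\|u_n\|\ge\|h\|$.
- Every $h\in\mathcal H$ is a strong limit.
- Both kinds of convergence are preserved by $\varphi$, $Z$ and $Y$, which become $\varphi$, $\hat Z$ and $\hat Y$. This follows from symmetry and the norm bound.
- Under strong convergence, inner products converge, and the empirical distribution converges to the law in Lemma 1.

### A.2 The Residual

In this section the attributes are informative, and $\Gamma$ may be *any* positive semidefinite solution of (2). The symbol $\varphi$ denotes a function of the attributes. Put $Q=I-\bar G$, so that $\Gamma=\Lambda Q\Lambda$.

The matrix $G$ is symmetric and positive semidefinite, has the same range as $V$, and satisfies $V=G+G\Gamma V=G+V\Gamma G$. Hence $V-G=G\Gamma G+G\Gamma V\Gamma G$. Since $Q=E[mm^T+V-G]$, we obtain

$$Q=E[mm^T+G\Gamma V\Gamma G]+L(Q),\qquad L(X):=E[G\Lambda X\Lambda G].\tag{5}$$

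The map $L$ preserves positivity. As $E[mm^T]\succ0$, equation (5) gives $L(Q)\preceq(1-c)Q$ for some $c>0$, with $Q\succ 0$. So $L^j\to0$ geometrically.

Define $f,r\in\mathcal H^\ell$ by

$$f=m+G\Gamma(\xi-m)+G\Lambda\,a^\dagger f,\qquad r=\xi-f.\tag{6}$$

Iterating (6) gives a series whose level-$j$ term has Gram matrix $L^j(E[mm^T+G\Gamma V\Gamma G])$. The series converges, and $\langle f,f^T\rangle=Q$ by (5).

The level-0 part of $r$ is $(I-G\Gamma)(\xi-m)$, which has mean zero given $x$. Using $(I-G\Gamma)V=G$, we find

$$\langle\varphi r,\xi^T\rangle=E[\varphi G],\qquad \langle\varphi r,r^T\rangle=E[\varphi(G-G\Gamma G+G\Lambda Q\Lambda G)]=E[\varphi G].\tag{7}$$

Equation (6) also gives

$$a(\varphi f)=-a(\varphi r)=E[\varphi G]\,\Lambda f.\tag{8}$$

**Lemma 2.** *There is a closed subspace $\mathcal S\subseteq\mathcal H$ with the following properties.*

*(i) It contains the entries of $f$ and all functions of the attributes. It is invariant under $\hat Y$ and every $\varphi$.*

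*(ii) It is orthogonal to the entries of every $\varphi r$.*

*(iii) Let $\hat N=\sum_{x,x'}K(x,x')1_x\hat Y1_{x'}$ with $K$ symmetric, and let $\theta\neq0$. If $(\hat N-\theta)h$ is a function of the attributes, then $h\in\mathcal S$.*

PROOF. Let $\mathcal H_0\subseteq\mathcal H$ consist of the elements that depend only on the attributes $x_0,\dots,x_t$ at each level $t$. It is invariant under $a$, $a^\dagger$ and every $\varphi$. With the operator $\hat Z$, it represents a graph with no clusters.

*Step 1: an embedding.* Define $\mathcal E:\mathcal H_0^\ell\to\mathcal H$ level by level. Set $\mathcal Eh=h^Tr$ at level 0, and $\mathcal E(\varphi a^\dagger h)=\varphi a^\dagger\mathcal Eh$.

We claim that $\langle f,\mathcal Eh\rangle=0$. At level 0, subtract the two identities in (7). At higher levels, use induction and (8):

$$\langle f,\varphi a^\dagger\mathcal Eh\rangle=E[\varphi G]\,\Lambda\,\langle f,\mathcal Eh\rangle=0 .$$

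By (8) again, the image of level 0 is orthogonal to every $\varphi a^\dagger\mathcal Eh$. Using $a\varphi a^\dagger=E[\varphi]$, induction shows that different levels have orthogonal images. For $h$ at level $t$, (7) gives $\|\mathcal Eh\|^2=E[h^TG(x_t)h]$. So $\mathcal E$ is bounded.

The map $\mathcal E$ commutes with every $\varphi$. Its range is orthogonal to functions of the attributes, because the level-0 part of $r$ has conditional mean zero.

For $h$ at level 0, (7) and (8) give

$$\hat Y\mathcal Eh=a^\dagger\mathcal Eh-E[h^TG]\Lambda f+E[h^TG]\Lambda\xi=a^\dagger\mathcal Eh+E[h^TG]\Lambda r .$$

For $h$ at a higher level, $\mathcal Eh$ has no level-0 part, so $\hat Y\mathcal Eh=\hat Z\mathcal Eh=\mathcal E\hat Zh$. Therefore

$$\hat Y\mathcal E=\mathcal E(\hat Z+R_0),$$

where $R_0h$ is the constant $\Lambda E[Gh]$ for $h$ at level 0, and $R_0$ vanishes on higher levels.

*Step 2: removing $R_0$.* Let $R$ vanish on level 0. At level $t\ge1$, let it average the *last* coordinate:

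$$(Rh)(x_0,\dots,x_{t-1})=\Lambda\,E_{x_t}\big[G(x_t)\,h(x_0,\dots,x_t)\big].$$

Checking each level shows that

$$R\varphi=\varphi R,\qquad Ra=aR,\qquad Ra^\dagger=a^\dagger R+R_0,\qquad RR_0=0 .$$

Consequently $(I-R)(\hat Z+R_0)=\hat Z(I-R)$.

By Cauchy–Schwarz, with independent $x_1,\dots,x_j$,

$$\|R^j\|^2\le E\|\Lambda G(x_1)\cdots\Lambda G(x_j)\|_F^2=\operatorname{tr}\big(\Lambda\,L^{j-1}(E[G^2])\,\Lambda\big).$$

This decays geometrically, so $I-R$ is invertible. The bounded operator $T=\mathcal E(I-R)^{-1}$ has the same range as $\mathcal E$, and

$$\hat YT=T\hat Z,\qquad \varphi T=T\varphi.\tag{9}$$

Let $\mathcal S=\ker T^*$. Properties (i) and (ii) follow from Step 1 and (9).

*Step 3: no eigenvalues.* Let $\hat N_0=\sum K(x,x')1_x\hat Z1_{x'}$, acting on $\mathcal H_0$. Under the hypothesis of (iii), the adjoint of (9) gives $(\hat N_0-\theta)T^*h=0$. It remains to show that $\hat N_0$ has no nonzero eigenvalue.

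The normalized indicators of strings $(x_0,\dots,x_t)$ form an orthonormal basis of $\mathcal H_0$. In this basis, $\hat N_0$ is the adjacency operator of a weighted forest. A string beginning with $x$ has one child for each $x'$, obtained by prefixing $x'$, with weight $K(x,x')\sqrt{\pi_{x'}}$. The subtree below such a string is a copy of the tree rooted at $x$.

Let $g_x(s)$ be the root entry of the resolvent of that tree. The Schur complement formula gives

$$-1/g_x(s)=s+\sum_{x'}K(x,x')^2\pi_{x'}\,g_{x'}(s).\tag{10}$$

Suppose $\theta$ is an eigenvalue. Restrict an eigenvector to the subtree at a shortest string in its support. The restriction is an eigenvector of that subtree and is nonzero at its root. So for some $x$ we have $\operatorname{Im}g_x(\theta+i\epsilon)\ge c/\epsilon$ as $\epsilon\downarrow0$.

If $K(x,x')\ne0$, the imaginary part of (10) at $x'$ gives $|1/g_{x'}|\ge c'/\epsilon$, so $g_{x'}\to0$. The right side of (10) at $x$ then tends to $\theta$, while the left side tends to $0$. Hence $\theta=0$. □

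### A.3 Eigenvectors

The matrix $W$ is the sum of $\nu(F_1-F_0)\circ Y$ and a matrix whose entries depend only on $(x_i,x_j)$. So $\delta^{-1/2}W\delta^{-1/2}$ equals $K\circ Y$ plus a matrix whose range consists of functions of the attributes.

Let $u$ be admissible, and put $\rho=\max(\kappa,|\mu|)$. By estimate 2,

$$(K\circ Y)u-\mu u=\varphi+o(\rho)\tag{11}$$

for some function $\varphi$ of the attributes. Necessarily $\varphi=O(\rho)$.

Pass to a subsequence along which $K/\rho$, $\varphi/\rho$ and $\mu/\rho$ converge, and $u$ converges weakly to $\bar u$. Admissibility makes $\theta=\lim\mu/\rho$ nonzero. In the limit, (11) says that $(\hat N-\theta)\bar u$ is a function of the attributes, where $\hat N$ is built from $\lim K/\rho$. For informative attributes, Lemma 2 gives $\bar u\in\mathcal S$.

Let $\mathcal U$ be the closed subspace of elements whose level-$t$ part has the form

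$$\varphi_t(x_0,\dots,x_t)+\psi_t(x_0,\dots,x_t)^T\xi(c_t)$$

for every $t$. It is invariant under $\hat Z$, $\hat Y$ and functions of the attributes.

Suppose $u$ is separated. Moving the finite-rank part of $Y$ to the right side of (11) gives

$$(K\circ Z-\mu)u=\varphi'(x)+\psi(x)^T\xi+o(\rho),$$

with coefficients of order $\rho$. The Neumann series for $(K\circ Z-\mu)^{-1}$ converges uniformly in $n$. Along a subsequence, $u$ therefore converges *strongly*, and $\bar u\in\mathcal U$.

Finally, we check that leading eigenvectors are admissible when $\kappa>0$. The matrix $N=K\circ Y/\kappa$ has bounded norm and trace $o(n)$. By estimate 3, $\frac1n\operatorname{tr}N^2$ is bounded below. Its positive eigenvalues sum to at least $\operatorname{tr}N^2/(2\|N\|)-o(n)$. So at least $cn$ of them exceed $c$, for a constant $c>0$ that depends only on the model. A perturbation of rank at most $|\mathcal X|$ removes at most $|\mathcal X|$ of these. Replacing $\delta$ by $D$ multiplies eigenvalues by $1+o(1)$.

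### A.4 Proof of Theorem 1

*(a)* First let the attributes be informative. Along a subsequence, all coefficients converge and $e$ has a weak limit $\bar e$. By Section A.3 and Lemma 2(i), $\bar e\in\mathcal S$. Lemma 2(ii) and (7) give

$$\liminf\|\tau^T\xi-e\|^2\ge\|\tau^Tr\|^2+\|\tau^Tf-\bar e\|^2\ge\tau^T\bar G\tau.\tag{12}$$

In general, add an attribute that independently reveals $c_i$ with probability $\epsilon$ and is blank otherwise. The enlarged attributes are informative, and every original method remains a linear method of the same size. We obtain the bound $(1-\epsilon)\tau^TE[G_{\Gamma_\epsilon}]\tau$, where

$$\Gamma_\epsilon=\Lambda\big(I-(1-\epsilon)E[G_{\Gamma_\epsilon}]\big)\Lambda .$$

As $\epsilon\to0$, every limit point $\Gamma'$ of $\Gamma_\epsilon$ solves (2). Thus $\Gamma'\preceq\Gamma$ and $E[G_{\Gamma'}]\succeq\bar G$, which proves (a).

*(b)* Along a subsequence, the outputs converge strongly to a column $h$ with entries in $\mathcal S\cap\mathcal U$. Membership in $\mathcal U$ gives

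$$h=\varphi(x)+B(x)\xi+\sum_x1_xa^\dagger h_x .$$

Orthogonality to $1_xr$ gives

$$\big(B(x)-\langle h_x,f^T\rangle\Lambda\big)G(x)=0 .$$

Almost surely, $\xi-m(x)$ lies in the range of $G(x)$. After changing $\varphi$, we may therefore take $B(x)=\langle h_x,f^T\rangle\Lambda$.

Write $h_x=\psi(x)\Lambda f+h_x^\perp$, with $h_x^\perp$ orthogonal to the entries of $\Lambda f$. The Gram matrix of $\Lambda f$ is $\Gamma$. Hence $B(x)=\psi(x)\Gamma$ and

$$\langle h_x,h_x^T\rangle=\psi(x)\Gamma\psi(x)^T+\langle h_x^\perp,h_x^{\perp T}\rangle .$$

By Lemma 1, the limiting law is that of $(c,x,\varphi(x)+\psi(x)z+\zeta)$, where $\zeta$ has covariance $\langle h_x^\perp,h_x^{\perp T}\rangle$ given $x$. □

### A.5 Proof of Theorem 2

In the balanced model,

$$G=\frac{v}{1+\gamma v},\qquad \frac1w=\frac1G+\lambda^2\bar G,\qquad f=G\,(b+\gamma\sigma+\lambda a^\dagger f).$$

Put $H=1/w-\lambda Y$ and $H_\pm=1/w\mp\lambda Z$. We write $c$ for positive constants.

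*Step 1: $H_\pm\succeq cI$.* Let $U=\{x:v(x)=1\}$, and let $\beta=P(x\in U)<1$. Suppose a unit vector $e$ has $\langle e,H_\pm e\rangle\le\epsilon$. Since $\|Z\|\le2+o(1)$,

$$\langle e,H_\pm e\rangle\ge\langle e,(1/v-1)e\rangle+(1-\lambda)^2-o(1).$$

So $e$ has squared norm $O(\epsilon)+o(1)$ outside $U$. Estimate 1 then gives

$$\langle e,H_\pm e\rangle\ge1+\lambda^2-2\lambda\sqrt\beta-O(\sqrt\epsilon)-o(1)\ge1-\beta-O(\sqrt\epsilon)-o(1).$$

For small $\epsilon$, this is a contradiction.

*Step 2: $H\succeq cI$.* We have $1-\bar G=E[m^2+\gamma vG]$ and $G<1/\gamma$. Hence

$$1=\lambda^2E[m^2/\gamma+vG]>\lambda^2E[(m^2+v)G]=\lambda^2\bar G .$$

The equation $h=G\sigma+\lambda Ga^\dagger h$ has a solution in $\mathcal H$, because $L=\lambda^2E[G^2]<1$. It satisfies $ah=\lambda\bar Gh$, and so $(1/w-\lambda\hat Z)h=\sigma$.

By Step 1, $H_+^{-1}\sigma$ converges strongly to $h$. Thus $\langle\sigma,H_+^{-1}\sigma\rangle\to\langle\sigma,h\rangle=\bar G$. Now $H=H_+-\lambda^2\sigma\langle\sigma,\cdot\rangle+o(1)$, so Cauchy–Schwarz gives

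$$H\succeq(1-\lambda^2\bar G)H_+-o(1)I\succeq cI .$$

*Step 3: a nearly null direction.* By (7) and (8),

$$\lambda\hat Yf=\lambda a^\dagger f+\lambda^2\bar Gf+\gamma\sigma,$$

so $(1/w-\lambda\hat Y)f=b$. The level-0 part of $f$ has conditional mean $m$. Hence $\langle b,f\rangle=\chi$ and $\langle1,f\rangle=0$.

Let $f_n$ converge strongly to $f$, so that $Hf_n=b+o(1)$. Any $e\in\mathbb R^n$ can be written as $tf_n+e'$, with $\langle b,e'\rangle=0$ and $t=O(\|e\|)$. Then

$$\langle e,He\rangle-\frac{\langle b,e\rangle^2}{\chi}=\langle e',He'\rangle+o(\|e\|^2)\ge c\|e'\|^2-o(\|e\|^2).\tag{13}$$

*Step 4: the NCut eigenvector.* This vector maximizes $\langle\mathbf y,W\mathbf y\rangle/\langle\mathbf y,D\mathbf y\rangle$ subject to $\langle W\mathbf 1,\mathbf y\rangle=0$. Substitute $e=w\mathbf y$ and $A=pJ+\nu Y$, and write $\bar w=E[w]$. Then $D=(1+o(1))np\,\bar w\,w$, and

$$\langle\mathbf y,W\mathbf y\rangle=np\langle\mathbf 1,e\rangle^2+\nu\langle e,Ye\rangle+\frac{\nu}{\lambda\chi}\langle b,e\rangle^2+o(\nu)\|e\|^2 .$$

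The constraint reads $\langle Aw+\eta\,bA(bw),e\rangle=0$. It defines a hyperplane with normal vector $\mathbf 1+O(\nu/np)$. On this hyperplane,

$$np\langle\mathbf 1,e\rangle^2=O(\nu^2/np)\|e\|^2=o(\nu)\|e\|^2,$$

and therefore

$$\frac{\lambda np\bar w}{\nu}\cdot\frac{\langle\mathbf y,W\mathbf y\rangle}{\langle\mathbf y,D\mathbf y\rangle}=1-\frac{\langle e,He\rangle-\langle b,e\rangle^2/\chi}{\langle e,e/w\rangle}+o(1).$$

The vector $f_n$ is within $o(1)$ of the hyperplane. By (13), the maximum is $1+o(1)$, and every maximizer has $\|e'\|=o(\|e\|)$. So $D\mathbf y$, scaled as in the theorem, converges strongly to $f$. In particular, $\|\sigma-e\|^2\to\|r\|^2=\bar G$.

By Lemma 1, the limiting law of its entries is that of $(m+vz)/(1+\gamma v)$. The stated threshold is the rule $z+\operatorname{artanh}m>0$. This is the Bayes rule for $(x,z)$, and it has the stated error. The limit has no atom at the threshold, because $v>0$ and $\gamma>0$.

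It remains to check separation. We have

$$\mu=(1+o(1))\frac{\nu}{\lambda np\bar w},\qquad K(x,x')=(1+o(1))\frac{\nu\sqrt{w(x)w(x')}}{np\bar w}.$$

Step 1, applied with both signs, gives $\|\lambda w^{1/2}Zw^{1/2}\|\le1-c$. Hence the eigenvector is separated. □

### A.6 Proof of Theorem 3

Suppose the theorem fails. Then there is a sequence of methods with $\limsup\|\sigma-\varphi-\psi u\|^2\le\bar G$, all violating the conclusion for one fixed $\varepsilon$. Pass to limits as in Section A.3, and now write $K$ for $\lim K/\rho$. Equality holds in (12), so $\varphi+\psi\bar u=f$.

The components of $f$ above level 0 are $f_x=\lambda G(x)f\ne0$. So $\psi$ never vanishes, and $\bar u_x=\lambda G(x)f/\psi(x)$.

Let $K_x$ be the function $K(x,\cdot)$. Then $a(K_x\bar u)=\lambda E[K_xG/\psi]\,f$. Since $(\hat N-\theta)\bar u$ lies at level 0, its $x$-component vanishes:

$$K_x\bar u+\lambda^2E[K_xG/\psi]\,G(x)f=\theta\lambda\,\frac{G(x)}{\psi(x)}\,f.\tag{14}$$

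Thus $K_x\bar u=t(x)f$ for a scalar $t(x)$. Comparing $x'$-components gives $K(x,x')=t(x)\psi(x')$. By symmetry of $K$, we have $t=t_0\psi$ for a constant $t_0$. Substituting into (14) gives

$$t_0\psi^2=\frac{\theta\lambda G}{1+\lambda^2\bar GG}=\theta\lambda w .$$

Hence $|K(x,x')|=|\theta|\lambda\sqrt{w(x)w(x')}$, which is nonzero. Dividing by the maximum entry contradicts the choice of the sequence. □

### A.7 Proof of Theorem 4

Each $e^t$ converges strongly to some $f_t\in\mathcal H^\ell$. We show by induction that

$$\langle f_t,\xi^T\rangle=\langle f_t,f_t^T\rangle=I-\bar G_t,\qquad af_t=\bar G_t\Lambda f_{t-1}.$$

This holds for $f_0=m$ and $f_{-1}=0$. If it holds at $t$, then

$$\Lambda\hat Yf_t-\Lambda\bar G_t\Lambda f_{t-1}=\Gamma_{t+1}\xi+\Lambda a^\dagger f_t,$$

and so

$$f_{t+1}=m+G_{t+1}\Gamma_{t+1}(\xi-m)+G_{t+1}\Lambda a^\dagger f_t .$$

The computation in (7) shows that $\xi-f_{t+1}$ has Gram matrix $\bar G_{t+1}$, and that its matrix of inner products with $\xi$ is also $\bar G_{t+1}$. This completes the induction and gives the stated error.

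The iterates $\Gamma_t$ increase to the least solution $\Gamma'$ of (2). Put $\Delta=\Gamma-\Gamma'\succeq0$ and $G'=G_{\Gamma'}$. Convexity of the matrix inverse gives $G'-G\preceq G'\Delta G'$. Hence $\Delta\preceq\Lambda E[G'\Delta G']\Lambda$, and iterating,

$$\Delta\preceq\Lambda\,L^j\big(E[G'\Delta G']\big)\,\Lambda\qquad\text{for all }j,$$

where $L$ is the map in (5) for the solution $\Gamma'$. Since $L^j\to0$, we have $\Delta=0$. The solution is therefore unique, and $\bar G_t\to\bar G$. □
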